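# Non-Gaussian Identification Is No Harder than Testing Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent non-Gaussian shocks identify a system of simultaneous equations. Identification is weak when the shocks are nearly Gaussian, but it has been unclear what "nearly" should mean. We show that the relevant measure is the number $m$ of observations that a normality test would need if the shock were observed. From an arbitrary normality test that works at finite resolution, we construct a confidence set for the structural matrix. The set is valid in finite samples for all shock distributions. It recovers every shock that the test detects at the rate $\sqrt{m/n}$, up to logarithms, whatever the distributions of the other shocks. Conversely, every estimator of the structural matrix yields a normality test. Thus, subject to a resolution condition that cannot be dropped, the two problems have the same minimax sample size up to logarithms over every class of standardized shock distributions with bounded kurtosis. The construction extends to covariates and structural VAR models.

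Keywords: Weak identification, independent component analysis, normality tests, minimax rates, structural VAR models.

## 1 Introduction

How non-Gaussian must a structural shock be for a sample of size $n$ to identify it? To fix ideas, take

$$Y_i=\mu+A^{-1}\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $A$ is an invertible $K\times K$ matrix, $K\ge2$, and the $\epsilon_i$ are i.i.d. with independent components. This is the model of independent component analysis (ICA). The row of $A$ and the column of $A^{-1}$ that belong to a non-Gaussian shock are identified up to scale and position (Comon, 1994).

Lee and Mesters (2020) observe that conventional inference on $A$ breaks down near the Gaussian law, and they propose a semiparametric score test that remains valid there. They compare the distance to Gaussianity with instrument strength. For instruments this comparison has a precise content, because the concentration parameter governs both the power of the first-stage test and the attainable precision (Staiger and Stock, 1997). Model (1) has lacked such a theorem.

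The obstacle is that a shock can be non-Gaussian in infinitely many ways. It can have excess kurtosis, rare outliers, ties, or small oscillations in its density. Each feature calls for its own normality test, and some can be detected long before they can be estimated. Nor is it enough to maximize a given test statistic over linear combinations of $Y_i$, since a combination of two shocks can have exactly the same law as a third.

This paper shows that detectable non-Gaussianity of any kind can be used for identification. Suppose that some normality test has power against shock $k$ when given $m$ direct observations of it, recorded with noise of size $\rho$. Using that test as a black box, we construct a confidence set for $A$ that is valid for all shock distributions. For fixed $K$ and confidence level, every member of the set recovers the equation and the impact vector of shock $k$ with error of order

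$$\sqrt{m/n}\;\log^6(n/\rho).$$

The remaining shocks may be Gaussian, discrete or heavy tailed. Conversely, an estimator that recovers shock $k$ from $n$ observations yields a normality test that uses $n$ observations. Up to logarithms, $n/m$ therefore plays the role of the concentration parameter.

As a consequence, goodness-of-fit boundaries become identification boundaries. For example, for densities with $s$ derivatives, the smallest $L_2$ distance from the Gaussian that permits estimation of $A$ is $n^{-2s/(4s+1)}$, up to logarithms. This is polynomially smaller than the usual rate $n^{-s/(2s+1)}$ for estimating the density.

The argument rests on symmetry. Independence allows us to permute one shock across observations without changing the law of the sample. If a wrong matrix also produced independent shocks, there would be a second family of such permutations. We prove that a short random sequence of permutations from the two families makes part of *any* data set look Gaussian. The normality test can tell the start of this sequence from its end. It must therefore notice some step, and that step cannot be a true symmetry.

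Three lines of work are closest to ours. The first is identification robust inference. Lee and Mesters (2020), Hoesch, Lee and Mesters (2024) and Lee (2024) study asymptotic size and local power. Drautzburg and Wright (2023) invert tests of independence, and Junare (2026) proposes a diagnostic for non-Gaussian identification. These papers do not characterize when a valid confidence set can be small.

The second line measures non-Gaussianity by a chosen functional, such as a cumulant (Goyal, Vempala and Xiao, 2014; Auddy and Yuan, 2025) or a Wasserstein distance (Jha, Besserve and Buchholz, 2026; Laplante, Ambroise and Humbert, 2026). Classical stability theorems for characterizations of the normal law also fix a metric (e.g. Meshalkin, 1968). Sokol, Maathuis and Falkeborg (2014) find an $n^{-1/2}$ boundary along contamination paths, and ask for finite-sample results covering other, non-identically distributed shocks. We answer that question without choosing a functional.

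The third line supplies our tools. We use a theorem of Eaton and Perlman (1977) on reflection groups, the Solovay–Kitaev argument (see Dawson and Nielsen, 2006), and the spherical approximation of Diaconis and Freedman (1987). We also use the parallel version of Kac's walk in Lu et al. (2024), with the coupling of Pillai and Smith (2017). The generation of arbitrary rotations from one fixed rotation has an analogue in linear optics (Bouland and Aaronson, 2014). The telescoping step is the hybrid argument of cryptography (Goldwasser and Micali, 1984).

Section 2 converts a normality test into a moment condition. Section 3 constructs the confidence set. Section 4 derives the minimax consequences, and Section 5 concludes. Proofs are collected in the appendices.

## 2 Moment conditions from normality tests

This section develops a general device that does not refer to model (1). We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $Z$ for a standard Gaussian vector independent of everything else. The positive constants $c,C$ may change between occurrences, and are universal unless stated otherwise.

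**Definition 1.** *A* normality test of length $m$ *is a Borel function $\psi:\mathbb R^m\to[0,1]$ whose expectation is at most $1/3$ under $m$ i.i.d. draws from any nondegenerate Gaussian law. For $\rho\in(0,1]$ put $\psi_\rho(x)=\mathbb E\psi(x+\rho Z)$. The test* detects *a law $F$* at resolution *$\rho$ if $\int\psi_\rho\,dF^{\otimes m}\ge2/3$.*

No smoothness or invariance is required of $\psi$. Our bounds depend on $\rho$ only through its logarithm, so $\rho$ can be any negative power of $n$.

### 2.1 Gaussianization by permutations

Given $m$, set

$$q=\lceil\log_2(100m)\rceil,\qquad Q=2^q,\qquad R=200qQ,\qquad N=Q+2R. \tag{2}$$

Then $N\le Cm\log(2m)$. A *block* is a vector $v=((x_1,y_1),\dots,(x_N,y_N))\in\mathbb R^{2N}$. We write $\Pi v=(x_1,\dots,x_m)$.

For an angle $\varphi$, a *$\varphi$-shuffle* permutes the $N$ numbers $x_i\cos\varphi+y_i\sin\varphi$ and leaves the numbers $-x_i\sin\varphi+y_i\cos\varphi$ in place. It is an orthogonal map of $\mathbb R^{2N}$. In particular, a $0$-shuffle permutes the $x_i$ and a $\pi/2$-shuffle permutes the $y_i$.

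**Proposition 1.** *Let $\theta\in(0,\pi/2)$ and $h\in(0,1/2)$. There exist an integer*

$$L\le C\,\frac{\log^5(N/h)}{\sin2\theta},$$

*angles $\varphi_1,\dots,\varphi_L\in\{0,\pi/2,\theta\}$, and random maps $g_1,\dots,g_L$, with $g_l$ a $\varphi_l$-shuffle, such that*

$$\mathbb Ef(\Pi g_L\cdots g_1v)\le\sup_{t\in\mathbb R,\ \sigma\ge0}\mathbb Ef(t\mathbf 1+\sigma Z)+\frac1{50}+h\operatorname{Lip}(f)|v|$$

*for every block $v$ and every Lipschitz function $f:\mathbb R^m\to[0,1]$.*

The shuffles do not depend on $v$. What matters below is that $N$ is nearly linear in $m$ and that $L$ is polylogarithmic in $m/h$.

### 2.2 The moment function

Fix a normality test $\psi$ of length $m$ and a resolution $\rho$. For $\tau=\cos^2\theta\in(0,1)$, take the shuffles of Proposition 1 and define

$$T_\tau(v)=\mathbb E\sum_{l:\,\varphi_l=\theta}\Big[\psi_\rho(\Pi g_L\cdots g_{l+1}v)-\psi_\rho(\Pi g_L\cdots g_{l+1}g_lv)\Big], \tag{3}$$

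where the expectation is over the shuffles.

**Proposition 2.** *The function $T_\tau$ has the following properties.*

1. *It is bounded in absolute value by $L$, is $2L/\rho$-Lipschitz, and is unchanged when a common constant is added to all $y_i$.*
2. *If the law of a random block $v$ is invariant under $\theta$-shuffles, then $\mathbb ET_\tau(v)=0$.*
3. *If its law is invariant under $0$-shuffles and $\pi/2$-shuffles, then*
$$\mathbb ET_\tau(v)\ge\mathbb E\psi_\rho(\Pi v)-\frac13-\frac1{50}-\frac h\rho\,\mathbb E|v|.$$

Thus $\mathbb ET_\tau=0$ is an exact moment condition for independence in the rotated coordinates. For small $h$, it fails by a fixed amount when $x$ and $y$ are independent and $\psi$ detects the law of $x$.

## 3 Robust inference from any normality test

We now apply these moment conditions to model (1). The shock distributions are unrestricted.

### 3.1 The confidence set

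Fix $\psi$, $\rho$, $n\ge3$ and $a\in(0,1)$. For a sufficiently large universal constant $C_0$, put

$$H=\frac n\rho,\qquad \lambda=\log H,\qquad h=H^{-6},\qquad \delta_n^2=\frac{C_0K\,(m\lambda^{12}+K/a)}{n}. \tag{4}$$

We assume $\delta_n\le1/10$. Divide the sample into $B=\lfloor n/N\rfloor$ blocks and a remainder. For sequences $x,y\in\mathbb R^n$, let $\bar T_\tau(x,y)$ be the average of $T_\tau$ over the $B$ blocks.

For an invertible candidate $W$, let $U_i$ be the vector $WY_i$ with each coordinate standardized to sample mean zero and sample variance one, using divisor $n$. Let $S_U=n^{-1}\sum_iU_iU_i'$.

Let $\mathcal G$ be the set of $(w,w_0,\tau)\in(h\mathbb Z)^{K+2}$ with $|w|\le2/\rho$, $|w_0|\le2/\rho$ and $\delta_n^2/2\le\tau\le1-\delta_n^2/2$. For such a point and $J\subset\{1,\dots,K\}$, form

$$x_i=w_0+w'U_i,\qquad \xi_i=\sum_{j\in J}w_jU_{j,i},\qquad y_i=\frac{\xi_i-\tau x_i}{\sqrt{\tau(1-\tau)}}. \tag{5}$$

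Here $x$ is a guess for a true shock, and $\xi$ is the part of it contributed by the candidate shocks in $J$.

The confidence set $\hat{\mathcal C}$ consists of all $W$ such that

$$\|S_U-I\|\le\delta_n\qquad\text{and}\qquad\max_{J}\ \max_{(w,w_0,\tau)\in\mathcal G}\bar T_\tau(x,y)\le\frac1{10}. \tag{6}$$

If the sample covariance matrix of the data is singular, we accept every candidate.

### 3.2 Coverage and precision

To compare $W$ with $A$ free of scale, let $D_W$ and $D_\epsilon$ be the diagonal matrices of sample standard deviations of the candidate shocks and the true shocks. Put

$$G=D_W^{-1}WA^{-1}D_\epsilon.$$

Then $G$ is a signed permutation matrix when $W$ equals $A$ up to the order and scale of its rows.

**Theorem 1.** *In model (1), for arbitrary shock distributions, the following statements hold together with probability at least $1-a$.*

1. *$A\in\hat{\mathcal C}$.*
2. *Suppose that no shock is constant in the sample. Let $k$ be any index such that $\psi$ detects the law of shock $k$ at resolution $\rho$ and $n^{-1}\sum_i\epsilon_{k,i}^2\le\rho^{-2}$. Then for every $W\in\hat{\mathcal C}$ there are an index $j$ and a sign $\varsigma$ with*
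$$|G_{j\bullet}'-\varsigma e_k|\le10\delta_n,\qquad |(G^{-1})_{\bullet j}-\varsigma e_k|\le10\delta_n.$$

The first inequality concerns the structural equation for shock $k$, and the second concerns its impact vector. We add four remarks.

First, coverage does not require $\psi$ to have any power. The normality test is not used as a pre-test, so the distortions from pre-testing reported by Lee and Mesters (2020) do not arise.

Second, precision is obtained one shock at a time. The rest of $A$ need not be identified.

Third, Bonferroni's inequality allows the sets built from several normality tests to be intersected. One can also intersect $\hat{\mathcal C}$, with $a=1/\log n$, with the score confidence set of Lee and Mesters. This preserves the asymptotic coverage of the latter and adds the guarantee in part 2.

Fourth, the theorem describes what the data can reveal. The construction is not meant for computation as it stands: the grid is exponential in $K$, and we have neither computed $C_0$ nor optimized the power of $\lambda$.

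### 3.3 Covariates and dynamics

Now let

$$Y_i=\mu+\Gamma M_i+A^{-1}\epsilon_i,\qquad M_i\in\mathbb R^d. \tag{7}$$

A candidate is a pair $(W,\Gamma_0)$, with candidate shocks $W(Y_i-\Gamma_0M_i)$. We standardize these as before and append to $U_i$ the whitened covariates $\hat\Sigma_M^{-1/2}(M_i-\bar M)$. In (4) and in the grid, $K$ is replaced by $p=K+d$. The sets $J$ remain subsets of $\{1,\dots,K\}$.

**Theorem 2.**

1. *Suppose that $(M_i,\epsilon_i)$ are i.i.d. and that $M_i$ is independent of $\epsilon_i$. Then Theorem 1 holds for model (7), with $(A,\Gamma)$ in part 1, and with the additional condition in part 2 that $\hat\Sigma_M$ is nonsingular.*
2. *Suppose instead that (7) is a stationary, stable VAR with fixed coefficients, so that $M_i$ stacks the lags of $Y_i$. Let the shocks have mean zero, variance one and fourth moments at most $\kappa$. From a series of length $n'$, retain every $\lceil\log^2n'\rceil$-th pair $(Y_i,M_i)$, and let $n$ be the number retained. If $\rho\ge n^{-b}$ for a fixed $b$, the same conclusions hold with probability at least $1-a-o(1)$. The remainder is uniform over the shock distributions and the test.*

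In particular, the rate $\sqrt{m/n'}$ holds up to logarithms in a structural VAR with unknown lag coefficients.

## 4 Minimax sample sizes

We return to model (1). Fix $K$ and $\kappa>3$. Constants in this section and its proofs may depend on both. Let $\mathcal H$ be the set of laws with mean zero, variance one and fourth moment at most $\kappa$. Let $\mathcal F$ be any nonempty subset of $\mathcal H$.

For $\rho\ge0$, let $m_\rho(\mathcal F)$ be the least $m$ for which some test based on $X+\rho Z$ rejects with probability at most $1/4$ when $X\sim\mathcal N(0,I_m)$, and at least $3/4$ when $X\sim F^{\otimes m}$ for any $F\in\mathcal F$. Thus $m_0(\mathcal F)$ is the usual minimax sample size for goodness of fit.

Let $\ell(\hat A,A)$ be the sine of the smallest angle between a row of $\hat AA^{-1}$ and $\pm e_1$. Let $n(\mathcal F,\delta)$ be the least $n$ for which some invertible-matrix-valued estimator satisfies

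$$P\big(\ell(\hat A,A)\le\delta\big)\ge3/4$$

for all $\mu$ and $A$, whenever the first shock has a law in $\mathcal F$ and the others have laws in $\mathcal H$.

**Theorem 3.** *For every $\mathcal F\subset\mathcal H$, $\delta\in(0,1/10]$ and $\rho\in(0,1/2]$,*

$$m_0(\mathcal F)\ \le\ n(\mathcal F,\delta)\ \le\ C\,\frac{m_\rho(\mathcal F)}{\delta^2}\,\log^{12}\frac{m_\rho(\mathcal F)}{\rho\delta}.$$

*If the laws in $\mathcal F$ have densities of total variation at most $V\ge1$, then*

$$m_0(\mathcal F)\ \le\ n(\mathcal F,\delta)\ \le\ C\,\frac{m_0(\mathcal F)}{\delta^2}\,\log^{12}\frac{Vm_0(\mathcal F)}{\delta}.$$

The constant does not depend on $\mathcal F$. Here are two applications. We write $\phi$ for the standard Gaussian density and $\|g\|_{(s)}^2=(2\pi)^{-1}\int(1+t^2)^s|\hat g(t)|^2dt$ for the squared Sobolev norm.

**Example 1.** *Fix $s>1/2$. Let $\mathcal F$ contain the laws in $\mathcal H$ whose densities satisfy $\|f-\phi\|_{(s)}\le1$ and $\|f-\phi\|_2\ge r$. For small $r$, with constants that also depend on $s$,*

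$$c\,r^{-(4s+1)/(2s)}\le n(\mathcal F,1/10)\le C\,r^{-(4s+1)/(2s)}\log^{12}(1/r).$$

**Example 2.** *Let $\mathcal F$ contain the laws in $\mathcal H$ supported on at most $\nu$ points. For large $\nu$,*

$$c\sqrt\nu\le n(\mathcal F,1/10)\le C\sqrt\nu\,\log^{12}\nu.$$

Neither the factor $\delta^{-2}$ nor the finite resolution can be removed from Theorem 3.

**Proposition 3.**

1. *There are a fixed $\rho>0$ and classes with arbitrarily large finite $m_0(\mathcal F)$ such that $m_\rho(\mathcal F)\le Cm_0(\mathcal F)$ and $n(\mathcal F,\delta)\ge c\,m_0(\mathcal F)/\delta^2$ for all $\delta\le1/10$.*
2. *For $K=2$ there is a class with $m_0(\mathcal F)=1$ and $n(\mathcal F,1/10)=\infty$.*

## 5 Conclusion

The strength of non-Gaussian identification is governed by a one-dimensional testing problem. If a shock could be distinguished from a Gaussian in $m$ direct observations at finite resolution, then it can be recovered from nearly the same number of mixed observations, with valid confidence statements. If it could not, then no method recovers it uniformly over the other shocks. It remains open how far the logarithmic factor can be reduced, and which normality tests admit a computationally practical version of the construction.

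## Appendix A: Main proofs

Proposition 1 is proved in Appendix B.

*Proof of Proposition 2.* The total variation distance between $\mathcal N(x,\rho^2I)$ and $\mathcal N(\tilde x,\rho^2I)$ is at most $|x-\tilde x|/\rho$. Hence $\psi_\rho$ is $1/\rho$-Lipschitz. Shuffles are orthogonal and fix the block with $x=0$, $y=\mathbf 1$, which $\Pi$ maps to zero. This gives part 1.

For fixed shuffles, the $l$th bracket in (3) has mean zero whenever $g_lv$ and $v$ have the same law. Part 2 follows.

Under the condition of part 3, we can therefore add the brackets with $\varphi_l\ne\theta$ without changing the expectation. The full sum telescopes to

$$\psi_\rho(\Pi v)-\psi_\rho(\Pi g_L\cdots g_1v).$$

Apply Proposition 1 to $f=\psi_\rho$. The supremum there is at most $1/3$, because $\mathbb E\psi_\rho(t\mathbf 1+\sigma Z)$ is the rejection probability of $\psi$ under $\mathcal N(t,\sigma^2+\rho^2)$. □

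We prove Theorem 1 and part 1 of Theorem 2 together, allowing $d=0$. Write $\delta=\delta_n$ and $p=K+d$.

Call the sample *nondegenerate* if no shock is constant and $\hat\Sigma_M$ is nonsingular. In that case let $X_i\in\mathbb R^p$ stack the standardized true shocks and the whitened covariates, and put $S_X=n^{-1}\sum_iX_iX_i'$. Each coordinate of $X$ has Euclidean norm $\sqrt n$ over the sample.

For large $C_0$, the condition $\delta\le1/10$ implies that $n\ge100C_0$, $p\le\sqrt n$, $a\ge1/n$, $\delta\ge n^{-1/2}$ and $N\le Cm\lambda\le n$. On the grid, $\sin2\theta=2\sqrt{\tau(1-\tau)}\ge\delta$. Thus the largest length $L$ that occurs satisfies

$$L\le C\lambda^5/\delta,\qquad B/L^2\ge cC_0\,p\lambda. \tag{8}$$

In particular $L\le\sqrt n$, so every $T_\tau$ on the grid is $2H$-Lipschitz.

**Lemma 1.** *With probability at least $1-a$, either the sample is degenerate or all of the following hold.*

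*(E1) $\|S_X-I\|\le\delta/2$.*

*(E2) At the true parameter, every statistic $\bar T_\tau$ in (6) is at most $1/20$.*

*(E3) For every $k$ as in part 2 of Theorem 1, every grid value $\tau$, and every $\beta\in\mathbb R^{p-1}$ with $|\beta|\le H$,*
$$\bar T_\tau(\epsilon_k,\beta'X_{-k})\ge1/4.$$

*Proof.* The sample correlation between a nonconstant sequence and a uniform permutation of another has second moment $1/(n-1)$. This applies to each off-diagonal entry of $S_X$ that involves a shock, and the remaining off-diagonal entries vanish. By Markov's inequality for the squared Frobenius norm, (E1) fails with probability at most

$$\frac{4p^2}{(n-1)\delta^2}\le\frac a2.$$

For (E2), fix $J$ and a grid point. With $\tau=\cos^2\theta$, definition (5) gives

$$x_i\cos\theta+y_i\sin\theta=\frac{\xi_i}{\cos\theta},\qquad -x_i\sin\theta+y_i\cos\theta=\frac{\xi_i-x_i}{\sin\theta}.$$

At the true parameter $U=X$. The first expression then involves only the coordinates in $J$, and the second only those outside $J$.

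Condition on the unordered values of the vectors $(\epsilon_{j,i})_{j\in J}$ within each block, on all other shocks and covariates, and on the remainder. This fixes all standardizations. The blocks are then independent, and each is invariant under $\theta$-shuffles. By Proposition 2 and Hoeffding's inequality, $\bar T_\tau>1/100$ with conditional probability at most

$$\exp\{-B/(2\cdot10^4L^2)\}\le\exp(-cC_0p\lambda). \tag{9}$$

For (E3), fix a detected shock $k$. Condition on the remainder and, within each block, on the unordered values of $\epsilon_{k,i}$ and separately on the unordered values of $(\epsilon_{-k,i},M_i)$. This fixes the standardizations and determines whether $n^{-1}\sum_i\epsilon_{k,i}^2\le\rho^{-2}$. Suppose that this inequality holds.

For fixed $\beta$, the blocks $v$ formed from $(\epsilon_k,\beta'X_{-k})$ are conditionally independent and invariant under $0$- and $\pi/2$-shuffles. They satisfy

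$$|v|\le\sqrt n/\rho+H\sqrt{pn}\le2H^2,$$

so $h|v|/\rho\le1/100$.

The conditional expectations of $\psi_\rho(\Pi v)$ depend only on the values of shock $k$ in the respective blocks. They are therefore i.i.d., lie in $[0,1]$, and have mean at least $2/3$. Except with probability bounded by (9), their average is at least $2/3-1/100$. Part 3 of Proposition 2 and the conditional Hoeffding inequality then give

$$\bar T_\tau(\epsilon_k,\beta'X_{-k})\ge\frac23-\frac13-\frac1{50}-\frac3{100},$$

again except with probability bounded by (9).

Apply this on an $h$-net of $\{|\beta|\le H\}$. Moving $\beta$ by $h$ moves a block by at most $hH$, and so moves $\bar T_\tau$ by at most $2hH^2\le1/100$. This gives (E3).

There are at most $\exp(Cp\lambda)$ events in all, each of probability bounded by (9). For large $C_0$, their union has probability at most $1/(2n)\le a/2$. □

*Proof of Theorem 1 and of Theorem 2, part 1.* In a degenerate sample the covariance matrix of the data is singular. Every candidate is then accepted, and part 2 of Theorem 1 makes no claim. So assume (E1)–(E3). We use these only with the weaker constants $\delta$, $1/10$ and $1/5$, respectively. Coverage follows from (E1) and (E2).

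Take any accepted candidate. Then $U_i=\bar GX_i$, where $\bar G$ is block upper triangular with diagonal blocks $G$ and $I_d$. Since $S_U=\bar GS_X\bar G'$, and both $S_U$ and $S_X$ are within $\delta\le1/10$ of the identity,

$$\|\bar G\|^2,\ \|\bar G^{-1}\|^2\le\frac{11}9,\qquad \|\bar G^{-1}-\bar G'\|=\|S_X\bar G'S_U^{-1}-\bar G'\|\le3\delta. \tag{10}$$

Fix $k$ as in the theorem and put $\tau_j=(\bar G^{-1})_{kj}\bar G_{jk}$. As $\bar G_{jk}=0$ for $j>K$, we have $\sum_{j\le K}\tau_j=1$.

*Step 1: no subset sum of $\tau_1,\dots,\tau_K$ lies in $[\delta^2,1-\delta^2]$.* Suppose that $\tau^*=\sum_{j\in J}\tau_j$ does. Let $w_0^*$ and $s_k$ be the sample mean and standard deviation of shock $k$. Both are at most $1/\rho$ in absolute value. With $w^*=s_k(\bar G^{-1})_{k\bullet}'$, we have

$$\epsilon_{k,i}=w_0^*+w^{*\prime}U_i.$$

Round $(w^*,w_0^*,\tau^*)$ coordinatewise to a multiple of $h$. By (10), the result $(w,w_0,\tau)$ belongs to $\mathcal G$.

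Put $\xi_i^*=\sum_{j\in J}w_j^*U_{j,i}$. When $\xi_i^*$ is written as a linear form in $X_i$, its coefficient on $X_{k,i}$ is $s_k\tau^*$. Hence

$$y_i^*:=\frac{\xi_i^*-\tau^*\epsilon_{k,i}}{\sqrt{\tau(1-\tau)}}=\beta'X_{-k,i}+\text{constant},$$

where $|\beta|\le3/(\rho\delta)\le H$ by (10). By (E3) and part 1 of Proposition 2, $\bar T_\tau(\epsilon_k,y^*)\ge1/5$.

Now form $x,\xi,y$ from the rounded point by (5). Over a block, $|x-\epsilon_k|$ and $|\xi-\xi^*|$ are at most $h(p+1)\sqrt n\le2hH$. Also $|\epsilon_k|\le H$ and $\sqrt{\tau(1-\tau)}\ge1/H$, so $|y-y^*|\le5hH^2$. The Lipschitz bound gives

$$\bar T_\tau(x,y)\ge\frac15-14hH^3>\frac1{10}.$$

This contradicts acceptance.

*Step 2: some $\tau_j$ exceeds $1-\delta^2$.* If all $\tau_j$ were below $\delta^2$, the first partial sum to reach $\delta^2$ would lie in $[\delta^2,2\delta^2)$. Step 1 excludes this. So $\tau_j\ge\delta^2$ for some $j\le K$, and Step 1 then gives $\tau_j>1-\delta^2$.

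*Step 3: row $j$ is close to $\pm e_k$.* Let $t^2=\sum_{l\ne k}\bar G_{jl}^2$. By (10),

$$\delta^2>1-\tau_j=\sum_{l\ne k}\bar G_{jl}(\bar G^{-1})_{lj}\ge t^2-3\delta t.$$

Therefore $t\le4\delta$. The identity $\bar G_{j\bullet}S_X\bar G_{j\bullet}'=1$ shows that the length of this row is within $\delta$ of one. If $\varsigma$ is the sign of $\bar G_{jk}$, then

$$|\bar G_{j\bullet}'-\varsigma e_k|\le\sqrt2\,t+\delta\le7\delta.$$

By (10), column $j$ of $\bar G^{-1}$ is within $10\delta$ of $\varsigma e_k$. Restricting both vectors to their first $K$ coordinates finishes the proof. □

*Proof of Theorem 2, part 2.* Stability gives

$$M_i=\mathbb EM_i+\sum_{s\ge1}\Psi_s\epsilon_{i-s},$$

with geometrically decreasing $\|\Psi_s\|$. Let $M_i^\circ$ retain only the terms with $s<\lceil\log^2n'\rceil$. At the retained dates, the pairs $(M_i^\circ,\epsilon_i)$ are i.i.d., and $M_i^\circ$ is independent of $\epsilon_i$. Lemma 1 applies to them.

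The matrix $\operatorname{Var}(M_i)$ does not depend on the shock distributions. It is positive definite, because any nonzero combination of lags loads on the innovation of its most recent lag. By the fourth-moment bound, the sample covariance of $M_i^\circ$ converges to it in probability, uniformly over the shock distributions.

The expectation of $\max_i|M_i-M_i^\circ|$ is smaller than every negative power of $n$. The inverse square root is Lipschitz near a positive definite matrix. Hence, for every fixed $b'$, the standardized vectors satisfy $\max_i|X_i-X_i^\circ|\le n^{-b'}$ with probability $1-o(1)$.

The quantities in (E1)–(E3) are Lipschitz in $X$ with constants bounded by a fixed power of $H\le n^{b+1}$. So (E1)–(E3) for $X^\circ$ imply their versions with constants $\delta$, $1/10$ and $1/5$ for $X$. The deterministic argument above now applies. □

*Proof of Theorem 3.* For the lower bound, suppose that $\hat A$ has the required accuracy with $n$ observations. Given $X_1,\dots,X_n$, append $K-1$ independent standard Gaussian coordinates to each. Multiply all vectors by one Haar orthogonal matrix $O$, apply the estimator, and reject if $\ell(\hat A,O')\le\delta$.

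Under any $F\in\mathcal F$, this rejects with probability at least $3/4$. Under $\mathcal N(0,1)$, the vector $Oe_1$ is uniform and independent of $\hat A$. The squared sine of its angle with a given row of $\hat A$ has the $\operatorname{Beta}((K-1)/2,1/2)$ law, which stochastically dominates $\operatorname{Beta}((K-1)/2,1)$. The rejection probability is therefore at most $K\delta^{K-1}\le1/5$. Hence $m_0(\mathcal F)\le n$.

For the upper bound, let $m=m_\rho(\mathcal F)<\infty$ and let $\psi^0$ be a corresponding test. We first make it valid for all Gaussian laws. Let $t=c_1/\sqrt m$ and $m'=\lceil C_1m\rceil$. For $x\in\mathbb R^{m'}$ with sample mean $\bar x$ and sample variance $s_x^2$, define

$$\psi(x)=\psi^0(x_1,\dots,x_m)\,\mathbf 1\{|\bar x|\le t,\ |s_x^2-1-\rho^2|\le t\}.$$

Call $\mathcal N(u,\sigma^2)$ *close* if $|u|\le2t$ and $|\sigma^2-1-\rho^2|\le2t$. For small $c_1$, Pinsker's inequality puts $m$ draws from a close law within total variation $1/12$ of $m$ draws from $\mathcal N(0,1+\rho^2)$. Under a close law, $\psi$ thus rejects with probability at most $1/3$.

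For large $C_1$, every Gaussian law satisfies both $|s_x^2/\sigma^2-1|\le t/10$ and $|\bar x-u|\le\sigma t/2$ with probability at least $2/3$. On that event, the indicator can equal one only if the law is close. So $\psi$ is a normality test.

After enlarging $C_1$, Chebyshev's inequality shows that the indicator equals one with probability at least $11/12$ under $F*\mathcal N(0,\rho^2)$, for every $F\in\mathcal H$. Hence $\psi$ detects every $F\in\mathcal F$ at resolution $\rho$.

Apply Theorem 1 with $a=1/8$ and

$$n=\big\lceil Cm\delta^{-2}\log^{12}(m/(\rho\delta))\big\rceil.$$

For large $C$ we have $\delta_n\le\delta/80$. By Chebyshev's inequality, with probability at least $7/8$ all shocks have sample standard deviation in $[1/2,2]$ and sample second moment at most $4\le\rho^{-2}$.

Let $\hat A$ be the first accepted matrix in an enumeration of the invertible rational matrices, or $I$ if there is none. Under (E1) and (E2), $A$ satisfies (6) strictly, so such a matrix exists by continuity. With probability at least $3/4$, some row of $G$ therefore makes an angle with $\pm e_1$ whose tangent is at most $20\delta_n$. Passing to $\hat AA^{-1}=D_{\hat A}GD_\epsilon^{-1}$ multiplies this tangent by at most four. Thus $\ell(\hat A,A)\le\delta$.

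Finally, a density of total variation at most $V$ satisfies $\|f(\cdot-u)-f\|_1\le V|u|$. The same bound holds for $\phi$, since $V\ge1$. With $\rho=1/(20Vm_0)$, adding the noise changes each error probability of a test of length $m_0$ by at most $1/20$. A majority vote over three samples reduces errors of $0.3$ to less than $1/4$. So $m_\rho\le3m_0$, which gives the second display. □

In the remaining proofs, $b$ is a fixed smooth function supported in $(0,1)$, with $\|b\|_2=1$, that is orthogonal to all polynomials of degree at most four.

*Proof of Example 1.* The testing rate is that of Ingster (1987). We verify it for our class.

Put $T=(2/r)^{1/s}$ and $\rho=1/T$. At most $r^2/4$ of $\|f-\phi\|_2^2$ comes from frequencies outside $[-T,T]$. After convolution with the noise, the projection of the density difference onto this band therefore has squared norm $D\ge3r^2/(4e)$.

Estimate this projection from each half of the sample using the sinc kernel, and take the inner product of the two estimates. Its mean is $D$, and under the null $D=0$. The densities are uniformly bounded because $s>1/2$. The covariance operator of one kernel term thus has norm at most $C$ and trace at most $T/\pi$. The variance of the inner product is consequently at most $C(D/m+T/m^2)$. Chebyshev's inequality gives $m_\rho\le C\sqrt T/r^2$.

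For the lower bound, put $T=\lfloor cr^{-1/s}\rfloor$ and

$$f(x)=\phi(x)+r\sum_{l=0}^{T-1}\varsigma_l\,b(Tx-l),$$

with independent uniform signs $\varsigma_l$. Then $\|f-\phi\|_2=r$ and $\|f-\phi\|_{(s)}\le CrT^s$, so these densities lie in $\mathcal F$ for small $c$ and $r$. The chi-squared divergence of the mixture of their $m$-fold products from the null is at most

$$\cosh(Cmr^2/T)^T-1\le\exp(Cm^2r^4/T)-1.$$

Hence $m_0\ge c\sqrt T/r^2$. Apply Theorem 3. □

*Proof of Example 2.* Among laws on $\nu$ points, the uniform law maximizes the probability of no tie. With $m=\lceil3\sqrt\nu\rceil+1$, that probability is at most $e^{-4}$. Put $\rho=\nu^{-2}$ and reject when two noisy observations are within $5\rho$. The power exceeds $3/4$, and the null rejection probability is $O(m^2\rho)=o(1)$. So $m_\rho\le C\sqrt\nu$.

For the lower bound, let $F$ be uniform on the coordinates of a uniform point of the sphere $\{z\in\mathbb R^\nu:\mathbf 1'z=0,\ |z|^2=\nu\}$. As $\kappa>3$, $F\in\mathcal H$ with probability tending to one. With probability at least $7/8$, a sample of size $m=\lfloor\sqrt\nu/2\rfloor$ uses distinct coordinates. Given this, inequality (11) below, applied within the hyperplane, puts its law within $o(1)$ of

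$$\mathcal N\Big(0,\ \tfrac{\nu}{\nu-1}\big(I_m-\mathbf 1\mathbf 1'/\nu\big)\Big),$$

and hence of $\mathcal N(0,I_m)$. The mixture is thus within $1/8+o(1)$ of the null, so $m_0>m$. Apply Theorem 3. □

*Proof of Proposition 3.* For part 1, let $\mathcal F$ consist of the density $\phi+tb$, for small $t>0$. Its chi-squared divergence from $\phi$ is $O(t^2)$, so $m_0\ge c/t^2$. For a small fixed $\rho$, the mean of $b(X+\rho Z)$ differs from its null value by at least $t/2$. Hence $m_0\le m_\rho\le C/t^2$.

If $\delta>1/(8K)$, the claim follows from Theorem 3. Otherwise make the other shocks Gaussian, and rotate the first two coordinates by the angles $4l\delta$, $l=1,\dots,2K$. Since $b/\phi$ is bounded and Lipschitz, each resulting law has chi-squared divergence at most $Ct^2\delta^2$ from the unrotated law. If $n\le c/(t\delta)^2$, their $n$-fold products are within total variation $1/8$ of the unrotated product.

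One row of $\hat A$ can succeed for at most one $l$. So for some $l$ the success event has probability at most $1/2$ under the unrotated law, and at most $5/8$ under law $l$. Therefore $n(\mathcal F,\delta)\ge c/(t\delta)^2$.

For part 2, fix $j\ge5$. Let $\Phi_j$ be a Fejér kernel with mean one that puts at least $0.99$ of its mass on

$$I_j=[-2^{-j}\pi,2^{-j}\pi]+2\pi\mathbb Z.$$

Let $X$ have density proportional to $\phi(x)\Phi_j(\omega x)$, and let $\sigma$ be its standard deviation. It has mean zero. As $\omega\to\infty$, the normalizing constant and $\sigma$ tend to one, and the fourth moment tends to three.

For large $\omega$, the law $F_j$ of $X/\sigma$ therefore lies in $\mathcal H$. Moreover, the set $E_j=\{x:\omega\sigma x\in I_j\}$ has $F_j$-probability at least $3/4$ and standard Gaussian probability at most $2^{1-j}$.

Rotate $(X,Z)$ by a uniform angle $\vartheta$, common to all observations, and put $u_\vartheta=(\cos\vartheta,\sin\vartheta)'$. Relative to standard Gaussian data and an independent uniform angle, the joint density is, up to a factor tending to one,

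$$\prod_{i=1}^n\Phi_j(\omega u_\vartheta'Y_i)=1+\sum_{k\in\mathbb Z^n\setminus\{0\}}c_k\exp\Big(\mathrm i\,\omega u_\vartheta'\sum_ik_iY_i\Big).$$

The sum is finite. For almost every data set, van der Corput's lemma shows that the integral of each exponential over an arc tends to zero as $\omega\to\infty$, uniformly over arcs.

When $\sigma\le1.1$, success at accuracy $1/10$ confines $\vartheta$ to four data-dependent arcs of total length less than one. By dominated convergence, the average success probability is at most $1/(2\pi)+o(1)$, uniformly over estimators.

Choose $\omega=\omega_j$ so large that this probability is below $1/2$ for all $n\le j$. Then $\mathcal F=\{F_j:j\ge5\}$ has $n(\mathcal F,1/10)=\infty$. Yet rejecting when a single observation lies in $\bigcup_{j\ge5}E_j$ has size at most $1/8$ and power at least $3/4$. □

## Appendix B: Construction of the shuffles

Identify $\mathbb R^{2N}$ with $\mathbb R^2\otimes\mathbb R^N$. Put $u_\varphi=(\cos\varphi,\sin\varphi)'$ and $d_{ij}=(e_i-e_j)/\sqrt2$. The $\varphi$-shuffle that exchanges $i$ and $j$ is the reflection $s_\varphi(i,j)$ with unit normal $u_\varphi\otimes d_{ij}$.

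For distinct $i,j,k,l$, an *elementary rotation* rotates the plane spanned by $u_0\otimes d_{ij}$ and $u_0\otimes d_{kl}$, and fixes its orthogonal complement.

We use three published results.

**(R1)** The closed subgroup of $O(r)$ generated by a set of reflections equals $O(r)$ if it is infinite and irreducible (Eaton and Perlman, 1977).

**(R2)** A finite irreducible reflection group in dimension six has type $A_6$, $B_6$, $D_6$ or $E_6$ (Humphreys, 1990, Chapter 2). In these groups, the absolute inner product of the unit normals of two reflections belongs to $\{0,1/2,1/\sqrt2,1\}$.

**(R3)** For $1\le k\le R-4$, the total variation distance between $\mathcal N(0,I_k)$ and the law of the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt R$ in $\mathbb R^R$ is at most

$$\frac{2(k+3)}{R-k-3} \tag{11}$$

(Diaconis and Freedman, 1987).

**Lemma 2.** *Let $\theta\in(0,\pi/2)$ and $\zeta\in(0,1/2)$. Every elementary rotation is within $\zeta$, in operator norm, of a product of at most $C\log^4(1/\zeta)/\sin2\theta$ reflections $s_\varphi(i,j)$, where $\varphi\in\{0,\pi/2,\theta\}$ and $i,j$ are among its four indices.*

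*Proof.* Take the indices to be $1,\dots,4$. All the maps act on the six-dimensional space

$$E=\mathbb R^2\otimes\{z\in\mathbb R^4:\mathbf 1'z=0\}$$

and fix its orthogonal complement.

*Step 1: enlarging the angle.* For a fixed pair of indices, $s_\theta s_0$ is a plane rotation by $2\theta$. Hence

$$s_{r\theta}=(s_\theta s_0)^{r-1}s_\theta$$

for each positive integer $r$. Let $\omega=\min(2\theta,\pi-2\theta)$ and $r=\lceil\pi/(4\omega)\rceil$. Then $r\le2/\sin2\theta$ and $r\omega\in[\pi/4,3\pi/4]$. The angle $\alpha=r\theta$ thus satisfies $|\sin2\alpha|\ge1/\sqrt2$.

It suffices to obtain length $C\log^4(1/\zeta)$ using the angles $0,\pi/2,\alpha$, uniformly over such $\alpha$. A *word* now means a product of these reflections.

*Step 2: words are dense in $O(E)$.* A subspace invariant under a reflection either contains its normal or is orthogonal to it. Two nonorthogonal normals must fall in the same case.

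For a fixed angle, the normals $u_\varphi\otimes d_{ij}$ are connected by nonzero inner products. Those for $\alpha$ are connected to those for both $0$ and $\pi/2$, since $\sin\alpha\cos\alpha\ne0$. The normals span $E$, so the group is irreducible.

The inner product of $u_0\otimes d_{12}$ and $u_\alpha\otimes d_{13}$ has absolute value $|\cos\alpha|/2\in(0,1/2)$. By (R2) the group is infinite, and by (R1) it is dense.

Fix $\zeta_0>0$. For each $\alpha$, finitely many words form a $\zeta_0/2$-net of $O(E)$. The same words form a $\zeta_0$-net for nearby angles. The admissible angles form a compact set modulo $2\pi$. Hence there is one length $l_0$ such that, for every admissible $\alpha$, words of length at most $l_0$ form a $\zeta_0$-net.

*Step 3: the Solovay–Kitaev iteration.* Every $X\in\mathfrak{so}(6)$ is a bracket $[P_1,P_2]$ with $\|P_1\|,\|P_2\|\le C\|X\|^{1/2}$. To see this, use $\mathfrak{so}(6)\cong\mathfrak{su}(4)$. Diagonalizing $X\ne0$ and then conjugating by the Fourier matrix makes its diagonal zero. With $t=\|X\|^{1/2}$, take

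$$P_1=\mathrm i\,t\operatorname{diag}\big(-\tfrac32,-\tfrac12,\tfrac12,\tfrac32\big),\qquad (P_2)_{jk}=\frac{X_{jk}}{\mathrm i\,t(j-k)}\ \ (j\ne k),\qquad (P_2)_{jj}=0.$$

Suppose that words of length at most $l$ form an $\eta$-net, with $\eta$ small. Given $g\in O(E)$, choose a word $w$ within $\eta$ of it. Write $gw^{-1}=e^X$ with $\|X\|\le2\eta$, and $X=[P_1,P_2]$ as above. Choose words $w_1,w_2$ within $\eta$ of $e^{P_1},e^{P_2}$. Then $w_j=I+P_j+O(\eta)$, so

$$w_1w_2w_1^{-1}w_2^{-1}-I=[w_1-I,w_2-I]\,w_1^{-1}w_2^{-1}=X+O(\eta^{3/2}).$$

Thus $w_1w_2w_1^{-1}w_2^{-1}w$ is within $C_2\eta^{3/2}$ of $g$, for a universal $C_2\ge1$. The inverse of a word is a word of the same length, so this word has length at most $5l$.

Choose $\zeta_0$ small enough for this step to apply and for $C_2^2\zeta_0\le1/2$. After $j$ iterations, words of length at most $5^jl_0$ have accuracy $2^{-(3/2)^j}$. Since $\log5/\log(3/2)<4$, the lemma follows. □

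*Proof of Proposition 1.* We first construct rounds of elementary rotations, acting on disjoint quadruples within each round. We then replace them by shuffles.

The first $Q$ indices form the *target*. Pair the other $2R$ indices, and let $D\in\mathbb R^R$ collect their normalized differences $(x_i-x_j)/\sqrt2$. Then $|D|\le|v|$.

*Step 1: making $D$ nearly uniform on a sphere.* In each round, choose a uniform perfect matching of the coordinates of $D$, and rotate each matched pair by an independent uniform angle. These are elementary rotations. They preserve $|D|$ and do not affect the target.

Let $\tilde D$ be a second copy of the chain, started from the uniform law on the sphere of radius $|D|$. This law is stationary. Couple the copies by using the same matching and giving corresponding pairs the same new polar angle $\vartheta$, which is uniform.

Put $\Delta_i=D_i^2-\tilde D_i^2$, so that $\sum_i\Delta_i=0$. A round replaces a matched pair $(\Delta_i,\Delta_j)$ by

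$$(\Delta_i+\Delta_j)(\cos^2\vartheta,\sin^2\vartheta).$$

Since $\mathbb E(\cos^4\vartheta+\sin^4\vartheta)=3/4$, the conditional expectation of the new $|\Delta|^2$ is

$$\frac34\Big(|\Delta|^2+\frac1{R-1}\sum_{i\ne j}\Delta_i\Delta_j\Big)\le\frac34|\Delta|^2.$$

Initially $|\Delta|^2\le2|D|^4$. After any round, $D_i\tilde D_i\ge0$ for all $i$. Hence

$$|D-\tilde D|^2\le\sum_i|\Delta_i|\le\sqrt R\,|\Delta|.$$

After $t=\lceil C\log(N/h)\rceil$ rounds we obtain

$$\mathbb E|D-\tilde D|\le\big(2R(3/4)^t\big)^{1/4}|v|\le h|v|/2. \tag{12}$$

*Step 2: refilling the target.* Label the target by $\{0,1\}^q$. In round $j=1,\dots,q$, pair the labels that differ only in bit $j$. By an elementary rotation through a right angle, replace the normalized difference of each pair by a previously unused coordinate of $D$. The sum within the pair is unchanged. In total, $k=qQ/2$ coordinates of $D$ are used.

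Suppose first that these coordinates are i.i.d. $\mathcal N(0,\sigma^2)$, where $\sigma^2=|D|^2/R$. Let $P_j$ be the orthogonal projection of $\mathbb R^Q$ onto the vectors that change sign when bit $j$ is flipped. In distribution, round $j$ acts on the target as

$$x\mapsto(I-P_j)x+\sigma P_jZ_j,$$

with independent standard Gaussian vectors $Z_j$. The $P_j$ commute, and $\prod_j(I-P_j)=\mathbf 1\mathbf 1'/Q$. The final target is therefore Gaussian with mean $\bar x\mathbf 1$, where $\bar x$ is its initial average, and with covariance

$$\sigma^2\sum_jP_j\prod_{l>j}(I-P_l)=\sigma^2\big(I-\mathbf 1\mathbf 1'/Q\big).$$

The law of its first $m$ coordinates differs from $\mathcal N(\bar x\mathbf 1,\sigma^2I_m)$ only by the variance factor $1-m/Q$ in one direction. The total variation distance is at most

$$1-\sqrt{1-m/Q}\le1/100.$$

Now $R=400k$ and $k\ge448$. By (11), using coordinates of $\tilde D$ in place of Gaussian variables costs at most a further $1/100$. Step 2 is a fixed orthogonal map, so by (12), using $D$ in place of $\tilde D$ changes the expectation of $f$ by at most $h\operatorname{Lip}(f)|v|/2$.

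The product $g^*$ of all $t+q$ rounds thus satisfies

$$\mathbb Ef(\Pi g^*v)\le\mathbb Ef(\bar x\mathbf 1+\sigma Z)+\frac1{50}+\frac h2\operatorname{Lip}(f)|v|. \tag{13}$$

The law of $g^*$ does not depend on $v$.

*Step 3: replacing rotations by shuffles.* Apply Lemma 2 with $\zeta=h/(2(t+q))$. Replace each elementary rotation by a nearest product of the permitted length, breaking ties in a fixed order.

Within a round the quadruples are disjoint, so the operator norm error of the round is at most $\zeta$. The products on different quadruples can also be run simultaneously. Insert identities so that the angles in each product cycle through $0,\pi/2,\theta$ and all products have the same length. This at most triples the maximal length. Simultaneous reflections with a common angle on disjoint pairs form a single shuffle.

We obtain a fixed sequence of angles and random shuffles $g_1,\dots,g_L$, with

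$$L\le C(t+q)\frac{\log^4(1/\zeta)}{\sin2\theta}\le C\,\frac{\log^5(N/h)}{\sin2\theta}.$$

All maps are orthogonal, so the errors of successive rounds add:

$$\|g_L\cdots g_1-g^*\|\le(t+q)\zeta=h/2.$$

Together with (13), this proves the proposition. □
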